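# Almost Sure Observability Maintenance: The Unobservable Subspace of a Generically Initialized EKF on Invertible Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extended Kalman filter (EKF) can treat unobservable directions of a system as observable, which is a known source of overconfidence. Song, Zhao and Huang proved, under rank assumptions and a nullspace condition, that this is avoided for all linearization points exactly when the unobservable subspace is constant. A running filter, however, visits only the points allowed by its Kalman gain. This paper determines the unobservable subspace along those points. We assume that the model and the filter are time-invariant and real analytic, that the process Jacobian is invertible, and that the sensor data have a joint density. For almost every initial estimate and positive definite initial covariance, the unobservable subspace of the filter almost surely equals an explicit subspace, the *core*, after at most $m-c-\rho$ steps. Here $m$ is the state dimension, $c$ the dimension of the core, and $\rho$ the maximal rank of the observation Jacobian. The bound is exact whenever $\rho=1$. This gives a sufficient and necessary condition for observability maintenance, in the form of a zero-one law. It needs neither the rank assumptions nor the nullspace condition, and it covers filters with a covariance reset.

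## I. Introduction

In simultaneous localization and mapping (SLAM) and many related problems, some directions of the state cannot be inferred from any measurement. An EKF linearizes at estimates that change with each correction, so its linear model may have fewer unobservable directions than the system. It then reports information that the sensors never supplied [5], [6].

Song, Zhao and Huang [1, Theorem 3] characterized the linearizations that avoid this defect. Their hypotheses are that the dynamics are invertible, that the observability ranks do not depend on the trajectory, that these ranks stop growing after one step, and that one of two conditions on the nullspace of the observation Jacobian holds. They conclude that the EKF maintains observability if and only if the unobservable subspace is independent of the state.

The necessity proof in [1] treats the updated estimate as a free variable. In a running filter it is not free. Each correction lies in the range of the Kalman gain, which is fixed by the initial condition and the earlier data. With $q$ outputs and given inputs, $k$ corrections form a point of $\mathbb R^{km}$ that depends on only $kq$ measured numbers. Varying the initial condition adds a number of parameters that does not grow with $k$. When $q<m$, a property of generic linearization points can therefore fail on every sequence that the filter produces. Section IV-A shows such a failure for a particular initial covariance.

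We ask which unobservable directions the running filter keeps, with what probability, and how soon it loses the others. The results below concern time-invariant analytic models with invertible process Jacobian and data that have a joint density.

- **The exact subspace.** For almost every initialization, the unobservable subspace of the filter almost surely equals the core after at most $m-c-\rho$ steps (Theorem 1). The core does not depend on the initial covariance, the noise covariances or the true trajectory.
- **A sufficient and necessary condition.** Either the filter maintains observability almost surely for almost every initialization, or it fails almost surely for almost every initialization. Without a covariance reset, the first case holds exactly when the unobservable subspace is constant wherever its dimension is minimal (Theorem 2). The two rank assumptions and the nullspace condition of [1] are not needed.
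- **A limit on affine designs.** If the unobservable dimension is the same at all states, some analytic covariance reset maintains observability. There is such a system for which no analytic atlas does so without a reset (Theorem 3).

## II. Related Works

### A. Inconsistency Issue

Julier and Uhlmann [5] exhibited the overconfidence of EKF-SLAM, and Huang, Mourikis and Roumeliotis [6] traced it to a loss of unobservable directions.

The closest results to ours are [1] and the work of Hao, Tian and He [2]. The latter states the constancy criterion without the nullspace condition [2, Theorem 3]. It also asserts that the unobservable subspace of the estimator is always constant and lies in that of the system [2, Theorems 1 and 2]. These statements do not identify the subspace or the time needed to reach it. For the sequences generated by the filter itself, the word "always" also needs a qualification (Section IV-A). Theorem 1 supplies the qualification, the subspace and the time.

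### B. Consistent Estimators

Invariant filters [7], [8], affine EKFs [1] and transformed filters [2], [4] choose error coordinates in which the unobservable subspace is constant. The sufficiency of a constant subspace that is annihilated by the observation Jacobians and preserved by the process Jacobians already appears in [8].

Another approach transforms the covariance after each correction. Geometric resets are studied in [9]. For visual-inertial navigation, Tian, He and Hao [3] proposed realigning the unobservable subspace after a correction. Condition (c) of Theorem 2 is their alignment idea. We prove that it is necessary throughout the analytic class considered here, even for success with positive probability.

Several of our tools are classical. Common invariant subspaces of the kind in Lemma 1 are standard for switched linear systems [10]. Lemma 2 is in the spirit of the universal input theorems [11], [12]. Lemma 5 uses the familiar device of perturbing a matrix of maximal rank [13]. The reset in Theorem 3 is Kato's transport of projectors [14].

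## III. Preliminary Knowledge

### A. Manifolds

The state space $\mathcal M$, of dimension $m$, and the input space $\mathcal U$ are connected real analytic manifolds. The space $\mathcal U$ may be a single point.

As in [1], an *atlas* assigns to each state $X$ a chart centered at $X$. We write the inverse chart as $v\mapsto X\boxplus v$. Thus $X\boxplus0=X$, and the derivative in $v$ at $0$ is invertible. Since innovations are unbounded, $X\boxplus v$ must be defined for all $v\in\mathbb R^m$, but it need not be injective there. Given invertible matrices $A_X$, the corresponding *affine atlas* is $v\mapsto X\boxplus A_X^{-1}v$.

A nonzero analytic function on a connected manifold vanishes only on a null set [15]. We use two consequences throughout. An analytic matrix has its maximal rank on an open set of full measure. Also, if an analytic map on a connected manifold has a surjective derivative somewhere, then preimages of null sets are null.

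### B. Extended Kalman Filter on Manifolds

The process model is $X\mapsto f(X,u)$ and the observation model is $z=h(X)\in\mathbb R^q$. Their Jacobians in the given atlas are $F(X,u)$ and $H(X)$. Put
$$\rho=\max_X\operatorname{rank}H(X).$$

The filter uses a process noise covariance $Q(X,u)\succeq0$ and an observation noise covariance $\Omega\succ0$. After multiplying the outputs by $\Omega^{-1/2}$, we take $\Omega=I$. We also allow a *covariance reset*, which is an invertible matrix $L(X,v)$ with $L(X,0)=I$.

Let $X_n$ and $P_n^-$ be the predicted estimate and covariance, and let $H_n=H(X_n)$. The *initial condition* is $(X_0,P_0^-)$, with $P_0^-\succ0$. Given the measured output $\hat z_n$ and the measured input $u_n$, the filter computes
$$P_n=\big((P_n^-)^{-1}+H_n^\top H_n\big)^{-1},\qquad y_n=\hat z_n-h(X_n),\qquad v_n=P_nH_n^\top y_n,\tag{1}$$
$$X_{n+1}=f(X_n\boxplus v_n,u_n),\qquad T_n=F(X_n\boxplus v_n,u_n)\,L(X_n,v_n),\tag{2}$$
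$$P_{n+1}^-=T_nP_nT_n^\top+Q(X_n\boxplus v_n,u_n).\tag{3}$$

The case $L\equiv I$ is the general EKF of [1, Algorithm 1]. The case $L(X,v)=A_{X\boxplus v}^{-1}A_X$ is the covariance form of the affine EKF [1, Algorithm 3].

### C. Observability Analysis

A state $X_0$ and any sequence $(v_n,u_n)$ define a *path* through (2). Put $\Phi_n=T_{n-1}\cdots T_0$, with $\Phi_0=I$. The $k$-order observability matrix of the path is
$$O_k=\begin{bmatrix}H_0\\H_1\Phi_1\\\vdots\\H_k\Phi_k\end{bmatrix}.$$

Paths with all $v_n=0$ are the trajectories of the system.

**Definition 1.** The *unobservable subspace of the system*, $N(X)$, is the intersection of $\ker O_k$ over all $k$ and all trajectories from $X$. Let $r=\min_X\dim N(X)$. A state is *regular* if $\dim N(X)=r$.

The definition gives
$$F(X,u)N(X)\subset N(f(X,u)).\tag{4}$$
For an analytic system, the regular states form an open set of full measure.

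**Definition 2.** When the $v_n$ are produced by (1)–(3), we write $\hat O_k$ for $O_k$. The *unobservable subspace of the filter* is $\hat N_k=\ker\hat O_k$.

**Definition 3.** The *core* $C(X)$ is the intersection of $\ker O_k$ over all $k$ and all paths from $X$.

Thus $C(X)\subset N(X)$, and $C(X_0)\subset\hat N_k$ for all data. No covariance enters the definition of the core.

## IV. Sufficient and Necessary Conditions for Almost Sure Observability Maintenance

### A. Motivating Example

A target at $p\in\mathbb R^2$ circles a range sensor at an unknown rate $\omega$:
$$f(p,\omega)=(R_\omega p,\omega),\qquad h(p,\omega)=\tfrac12|p|^2.$$
Here $R_\omega$ is the rotation by $\omega$. Use the Euclidean atlas, $Q=0$ and $L\equiv I$. With $J=R_{\pi/2}$,
$$H=\begin{bmatrix}p^\top&0\end{bmatrix},\qquad F=\begin{bmatrix}R_\omega&JR_\omega p\\0&1\end{bmatrix}.$$
Since $h\circ f=h$, we have $N(X)=\ker H(X)$. For $p\ne0$, this plane is spanned by the state-dependent vector $(Jp,0)$ and the constant vector $e_3$.

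First take $P_0^-=I$ and $p_0\neq0$, and put $a_n=(R_{\omega_0}^np_0,0)$. We claim that $\omega_n=\omega_0$, that $(p_n,0)$ is a multiple of $a_n$, and that $a_n$ is an eigenvector of $P_n^-$. If this holds at time $n$, then $a_n$ is an eigenvector of $P_n$ and $v_n$ is a multiple of $a_n$. Hence $T_na_n=a_{n+1}$ and $T_n^\top a_{n+1}=a_n$, and the claim holds at time $n+1$.

Every row of $\hat O_k$ is therefore a multiple of $a_0^\top$. So $\hat N_k=N(X_0)$ for all $k$ and all data. **This filter maintains observability although $N$ is not constant**, and its own unobservable subspace depends on $X_0$.

Now take a generic initial condition. The only direction annihilated by every $H$ is $e_3$, and $F$ does not preserve it. Lemma 1 and Theorem 1 below give $C=\{0\}$ and $\hat N_2=\{0\}$ almost surely. **The filter loses even the constant unobservable direction $e_3$.**

A theorem about the running filter must therefore exclude some initial covariances, and the surviving subspace can be smaller than $\bigcap_XN(X)$.

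### B. Sufficient and Necessary Conditions

**Assumption 1.** The maps $f,h,\boxplus,Q,L$ are real analytic on their whole domains. Neither they nor $\Omega$ depend on time.

**Assumption 2.** The matrix $F(X,u)$ is invertible for all $X$ and $u$.

**Assumption 3.** For every $k$, the data $(\hat z_0,u_0,\dots,\hat z_k,u_k)$ have a joint density.

*Remark.* Assumption 3 holds along any true trajectory if the outputs and inputs are measured with independent nondegenerate Gaussian noises. The covariances used by the filter need not be the true ones, and $Q$ may be singular or zero.

**Lemma 1.** Under Assumptions 1 and 2, the core has the same dimension $c$ at all states, and
$$F(X,u)C(X)=C(f(X,u)),\qquad L(X,v)C(X)=C(X\boxplus v).$$
If $L\equiv I$, then $C(X)$ is independent of $X$. It is the largest subspace $C\subset\mathbb R^m$ such that
$$H(X)C=0\quad\text{and}\quad F(X,u)C\subset C\qquad\text{for all }X,u.$$

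*Proof.* See Appendix A.

**Theorem 1.** Let Assumptions 1–3 hold. There is a closed null set of initial conditions, independent of the law of the data, outside which the following holds almost surely for every $k\ge0$:
$$C(X_0)\subset\hat N_k,\qquad \dim\hat N_k\le\max\{c,\ m-\rho-k\}.\tag{5}$$
In particular,
$$\hat N_k=C(X_0)\qquad\text{for all }k\ge m-c-\rho .$$
If $\rho=1$, the inequality in (5) is an equality for every $k$.

*Proof.* See Appendix B.

The proof first shows that the limiting subspace is almost surely a function $V(X,P)$ of the filter state. The difficulty is its possible dependence on $P$. We study the perturbations $P+tbb^\top$ that leave $V$ unchanged to first order. When $Hb\ne0$, such a perturbation moves the correction in the direction $b$. We show that there are enough of these directions for the correction to be treated as a free variable.

**Theorem 2.** Under Assumptions 1–3, the following are equivalent.

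(a) For a non-null set of initial conditions, $\dim\hat N_k\ge r$ with positive probability at $k=m-r-\rho+1$.

(b) $c=r$.

(c) $L(X,v)N(X)=N(X\boxplus v)$ whenever $X$ and $X\boxplus v$ are regular.

(d) For almost every initial condition, almost surely $\hat N_k=N(X_0)$ for all $k\ge m-r-\rho$.

If $L\equiv I$, these conditions hold if and only if $N(X)$ is the same subspace at all regular states.

*Proof.* See Appendix C.

Compared with [1, Theorem 3], degenerate states and inputs are allowed, the observability rank may grow for any number of steps, and $\ker H$ is unrestricted. The necessity part also starts from much less, since (a) asks for success at one time, with positive probability, along the estimates of the filter itself. When the conditions fail, Theorem 1 shows that exactly $r-c$ directions are lost, almost surely and for almost every initialization.

For $\rho=1$, the time in (a) cannot be lowered, because $\hat O_{m-r-1}$ always has rank at most $m-r$.

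## V. Affine EKF and Covariance Resets

The designs in [1], [2], [4] seek matrices $A_X$ that make $A_XN(X)$ constant. If all states are regular, linear algebra provides such a matrix at each state. These matrices cannot always be chosen continuously, whereas a reset faces no such obstruction.

**Theorem 3.**

(i) Let the system and the atlas satisfy Assumptions 1 and 2, and let every state be regular. Then there is an analytic orthogonal reset $L$ that satisfies condition (c) of Theorem 2.

(ii) Let $\mathcal M=\mathbb R^3\setminus\{0\}$, $f(X)=X$ and $h(X)=|X|$. Every state is regular, $r=2$, and analytic atlases exist. Yet $c=0$ for every analytic atlas with $L\equiv I$.

*Proof.* See Appendix D.

The system in (ii) meets all the hypotheses of [1, Theorem 3]. By Theorem 1, every analytic affine EKF for it has $\hat N_2=\{0\}$ almost surely, for almost every initialization and data satisfying Assumption 3. The reset from (i) keeps both unobservable directions.

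## VI. Applications

### A. Point Feature based SLAM

Consider the standard EKF for 3D SLAM from [1], with constant noise covariances and $K$ point features, all observed at each step. The features may be unconstrained, or lie on a horizontal plane of known or unknown height. Assumptions 1 and 2 hold in all three cases.

Write an error vector as $(\theta,a,b_1,\dots,b_K)$. Its parts are the orientation error, the position error and the feature errors, the last subject to the plane constraint if there is one. The $j$-th block of $H$ sends this vector to
$$R^\top\big((p^{f_j}-p^r)\times\theta-a+b_j\big),$$
where $(R,p^r)$ is the robot pose and $p^{f_j}$ is the feature position. This vanishes at all states exactly when $\theta=0$ and $b_j=a$ for all $j$. Every $F$ fixes such vectors, so the core consists of the admissible global translations.

At each state, these translations are also the only vectors of $\ker H$ with $\theta=0$. Hence $\rho\ge m-3-c$. Under Assumption 3 and for almost every initialization, only the translations remain unobservable after three steps, almost surely and for any $K$.

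### B. Degenerate Motion

Along a special true trajectory, $\bigcap_k\ker O_k$ can have dimension larger than $r$. Theorem 1 does not depend on the true trajectory, and $c\le r$ for every atlas and reset. Under Assumptions 1–3, a generically initialized filter therefore almost surely fails to reproduce this larger dimension, whichever analytic atlas and reset it uses.

## VII. Discussion

### A. Role of the Assumptions

Section IV-A shows that the exceptional set of initial conditions cannot be removed. The next two examples use the Euclidean atlas on $\mathbb R^2$ and $L\equiv I$.

Analyticity cannot be weakened to smoothness. Let $f(X)=X$, and let $h$ be smooth, equal to $x_1$ on one open disc and to $x_2$ on another. Then $C=\{0\}$ and $r=1$. Start in the first disc, with any covariance and Gaussian observation noise. For each $k$, the estimates stay in that disc up to time $k$ with positive probability, and then $\dim\hat N_k=1$. Thus Theorems 1 and 2 both fail.

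Invertibility cannot be dropped from Theorem 2. If $f\equiv0$ and $h=|X|^2/2$, then $\hat N_k=N(X_0)=X_0^\perp$ for all data, although $N$ is not constant.

### B. Limitations

The results do not cover changing sets of visible features or time-varying noise covariances. They also exclude models with singularities that a correction can reach, such as perspective cameras and closest-point plane features. A structured initial covariance may lie in the exceptional set, and singular ones are not treated. Finally, like the criterion of [1], the theorems concern ranks. They do not bound the amount of spurious information or prove statistical consistency.

## VIII. Conclusion

For time-invariant analytic systems with invertible process Jacobian and data with a density, a generically initialized EKF almost surely loses every direction that arbitrary corrections could make it lose. This happens within $m-c-\rho$ steps, and the core is what remains. In this class, the constancy criterion of [1] becomes a zero-one law for the running filter, holds without the rank and nullspace assumptions, and extends to covariance resets. Whether a similar law holds for intermittent observations is left open.

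## Appendix A. Proof of Lemma 1

Put $X'=f(X\boxplus v,u)$. Definition 3 gives
$$F(X\boxplus v,u)L(X,v)C(X)\subset C(X').\tag{6}$$
Let $c=\min_X\dim C(X)$. The core is the common kernel of a family of analytic rows, so this minimum is attained on an open set of full measure.

For any $X$, the map $v\mapsto X'$ is a local diffeomorphism at $0$, so some $X'$ lies in that set. By (6), $\dim C(X)=c$. Hence (6) is always an equality.

Taking $v=0$ gives the identity for $F$. Applying that identity at $X\boxplus v$ and cancelling $F$ in (6) gives the identity for $L$.

If $L\equiv I$, then $C$ is locally constant, hence constant, and it has the two stated properties. Any subspace with these properties is annihilated by every $H_n\Phi_n$, so it lies in $C$. ∎

## Appendix B. Proof of Theorem 1

If $\rho=0$, all the subspaces equal $\mathbb R^m$. We assume $\rho\ge1$.

### 1) Runs

Let $\mathcal Z=\mathcal M\times\{P\succ0\}$. We use $s_n=(X_n,P_n)$ as the filter state and $d_n=(u_n,y_n)$ as the data. Equations (1)–(3) define an analytic map $s_{n+1}=\Gamma(s_n,d_n)$ on all of $\mathcal Z\times\mathcal U\times\mathbb R^q$.

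A *run* is a sequence $(s_0,d_0,d_1,\dots)$ with $s_0\in\mathcal Z$ arbitrary. Its *tails* are the runs $(s_a,d_a,d_{a+1},\dots)$. A run is *nominal* if all $y_n=0$.

"Almost every run" refers to independent $s_0,d_0,d_1,\dots$ with smooth positive densities, the $d_n$ being identically distributed. "Almost every nominal run" is defined in the same way from $s_0,u_0,u_1,\dots$.

Define the invertible closed-loop matrices
$$\Theta_n=P_{n+1}(P_{n+1}^-)^{-1}T_n=(I-P_{n+1}H_{n+1}^\top H_{n+1})T_n,\qquad\Psi_n=\Theta_{n-1}\cdots\Theta_0,$$
with $\Psi_0=I$. For $n\ge1$, put $S_n=I+H_nP_n^-H_n^\top\succ0$. Since $I-H_nP_nH_n^\top=S_n^{-1}$,
$$H_n\Theta_{n-1}=S_n^{-1}H_nT_{n-1}.\tag{7}$$

We record three properties.

**(P1)** $\hat N_k=\bigcap_{n\le k}\ker H_n\Psi_n$, and $\Psi_n=\Phi_n$ on this space for $n\le k$.

This follows by induction from (7), because $H_nT_{n-1}b=0$ implies $\Theta_{n-1}b=T_{n-1}b$.

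**(P2)** Vary $s_n$ with $d_n$ fixed, and denote derivatives by a dot. If $\dot X_n=0$ and $\dot v_n=0$, then
$$\dot X_{n+1}=0,\qquad\dot T_n=0,\qquad\dot P_{n+1}=\Theta_n\dot P_n\Theta_n^\top .$$

This follows by differentiating (1)–(3).

**(P3)** If a property holds for almost every run, then almost every run has that property for all its tails. The same is true for nominal runs.

Indeed, when $y_n=0$, the point $X_{n+1}=f(X_n,u_n)$ does not depend on $P_n$. By Assumption 2 and (P2), the derivative of $s_n\mapsto s_{n+1}$ is then block triangular with invertible diagonal blocks. So a nominal step is a local diffeomorphism of $\mathcal Z$. Both $\Gamma$ and its restriction to $y=0$ therefore pull null sets back to null sets, which gives (P3).

### 2) The limiting subspace

Let $\rho_k$ be the maximal rank of $\hat O_k$ over all runs, so that $\rho_0=\rho$. Let $V(s)$ be the intersection of $\hat N_k$ over all $k$ and all runs from $s$.

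**Lemma 2.** There is $\kappa\ge0$ with $\rho_0<\dots<\rho_\kappa=\rho_{\kappa+1}=\cdots$. Whenever $\hat O_\kappa$ has rank $\rho_\kappa$, we have $\hat N_\kappa=V(s_0)$. Moreover, for almost every nominal run, $\bigcap_k\hat N_k=N(X_0)$, and this space has dimension $r$.

*Proof.* Let $\kappa$ be the first index with $\rho_{\kappa+1}=\rho_\kappa$. Let $W_{a,b}$ be the span of the rows of $H_n\Phi_n$ for $a\le n\le b$. By (P3) and the invertibility of $\Phi_a$, almost every run has $\dim W_{a,b}=\rho_{b-a}$ for all $a\le b$. Then
$$W_{a,a+\kappa}=W_{a,a+\kappa+1}=W_{a+1,a+\kappa+1}\qquad\text{for all }a.$$
Hence $\rho_k=\rho_\kappa$ for all $k\ge\kappa$.

If $\hat O_\kappa$ has rank $\rho_\kappa$, no continuation of the run can enlarge its row space. Thus $\Phi_\kappa\hat N_\kappa\subset V(s_\kappa)$. The set
$$\{s:\dim V(s)\ge m-\rho_\kappa\}$$
therefore contains $s_\kappa$ for almost every run, so it is not null by (P3).

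This set is the common zero set of the $(\rho_\kappa+1)$-minors formed from the rows that define $V(s)$. These minors are analytic in $s$, so the set is all of $\mathcal Z$. Since $V(s_0)\subset\hat N_\kappa$, the second claim follows.

The same argument applies to nominal runs, with $N(X)$ in place of $V(s)$. Almost every $X_0$ is regular, which gives the last claim. ∎

Fix data for which $\hat O_\kappa$ has rank $\rho_\kappa$ at some initial state. Choose $\rho_\kappa$ rows that are independent there, and regard them as an analytic matrix $D(s)$. Put
$$\delta=\det(DD^\top),\qquad\mathcal Z_0=\{\delta\ne0\},\qquad\Pi=I-D^\top(DD^\top)^{-1}D .$$
The set $\mathcal Z_0$ is open and has full measure. On it, $\Pi(s)$ is the orthogonal projector onto $V(s)$. The product $\delta\Pi$ extends analytically to $\mathcal Z$.

By definition, $T_nV(s_n)\subset V(s_{n+1})$. Comparing dimensions gives
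$$T_nV(s_n)=V(s_{n+1})\qquad\text{whenever }s_n,s_{n+1}\in\mathcal Z_0.\tag{8}$$

### 3) Covariance perturbations that fix the limiting subspace

For $s=(X,P)\in\mathcal Z_0$, define
$$B(s)=\Big\{b\in\mathbb R^m:\ \tfrac{d}{dt}\Big|_{t=0}\Pi(X,P+tbb^\top)=0\Big\}.$$
This is the common zero set of finitely many quadratic forms in $b$.

**Lemma 3.** If $s_n,s_{n+1}\in\mathcal Z_0$, $b\in B(s_n)$ and $y_n^\top H_nb=0$, then $\Theta_nb\in B(s_{n+1})$.

*Proof.* Replacing $P_n$ by $P_n+tbb^\top$ leaves $v_n$, $X_{n+1}$ and $T_n$ unchanged. The subspace $V(s_n)$ has derivative zero at $t=0$, so by (8) the same is true of $V(s_{n+1})$. By (P2), $\dot P_{n+1}=(\Theta_nb)(\Theta_nb)^\top$. ∎

Call $s=(X,P)\in\mathcal Z_0$ *rich* if both of the following hold:

- $B(s)$ spans $\mathbb R^m$;
- $B(s)$ contains a linear subspace $E$ with $V(s)\subset E$ and $H(X)E\ne0$.

**Lemma 4.** For almost every nominal run, $s_n$ is rich for all $n\ge\kappa$.

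*Proof.* We first show that $s_\kappa$ is rich for almost every run. By (P3), we may assume that all $s_n$ lie in $\mathcal Z_0$ and that every tail attains all the ranks $\rho_k$. Define the linear forms
$$\lambda_n=y_n^\top H_n\Psi_n .$$

*Independence.* Put $\hat N_{-1}=\mathbb R^m$. For $0\le n\le\kappa$, we have $\hat N_n\subsetneq\hat N_{n-1}$, so $H_n\Psi_n$ is nonzero on $\hat N_{n-1}$ by (P1). Neither this matrix nor this space depends on $y_n$. For almost every $y_n$, the form $\lambda_n$ is therefore nonzero on $\hat N_{n-1}$, while all earlier forms vanish there. Hence $\lambda_0,\dots,\lambda_\kappa$ are independent. By (P3), we may assume that any $\kappa+1$ consecutive forms are independent.

*Windows.* Let $E_a$ be the common kernel of $\lambda_a,\dots,\lambda_{a+\kappa-1}$. We claim that
$$\Psi_nE_a\subset B(s_n)\qquad\text{for }a\le n\le a+\kappa.\tag{9}$$
By passing to a tail, it is enough to treat $a=0$. Let $b\in E_0$, and vary $P_0$ in the direction $bb^\top$ with $X_0$ and the data fixed. Induction with (P2) gives, for $n<\kappa$,
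$$\dot P_n=(\Psi_nb)(\Psi_nb)^\top,\qquad\dot v_n=(\lambda_nb)\Psi_nb=0,\qquad\dot X_{n+1}=0,\qquad\dot T_n=0 .$$
So $\hat O_\kappa$ has derivative zero. Near $s_0$, this matrix has constant rank and kernel $V$, by Lemma 2. Hence $b\in B(s_0)$, and Lemma 3 gives (9).

*Spanning.* For $0\le j\le\kappa$,
$$\bigcap_{a=0}^j\operatorname{span}(\lambda_a,\dots,\lambda_{a+\kappa-1})=\operatorname{span}(\lambda_j,\dots,\lambda_{\kappa-1}).$$
The step from $j$ to $j+1$ uses only the independence of $\lambda_j,\dots,\lambda_{j+\kappa}$. For $j=\kappa$, the intersection is zero. Taking annihilators gives $E_0+\dots+E_\kappa=\mathbb R^m$. By (9), $B(s_\kappa)$ spans $\mathbb R^m$.

The subspace $E=\Psi_\kappa E_0$ lies in $B(s_\kappa)$. It contains $\Psi_\kappa V(s_0)=V(s_\kappa)$, by (P1) and (8). Since $\lambda_\kappa$ is nonzero on $E_0$, we have $H_\kappa E\ne0$. Thus $s_\kappa$ is rich.

*Passing to nominal runs.* Let $\mathcal Z_1$ be the set of values of $s_\kappa$ on nominal runs. The map
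$$(s_0,d_0,\dots,d_{\kappa-1})\mapsto(s_\kappa,d_0,\dots,d_{\kappa-1})$$
is a local diffeomorphism at every nominal point. By Fubini's theorem, each point of $\mathcal Z_1$ has a neighborhood in which almost every state is rich. So the states of $\mathcal Z_1$ that are not rich form a null set. On a nominal run, $s_n\in\mathcal Z_1$ for all $n\ge\kappa$, and (P3) completes the proof. ∎

### 4) Observability from any infinite set of times

**Lemma 5.** For almost every nominal run and every infinite set $\mathcal I\subset\mathbb N$,
$$\bigcap_{n\in\mathcal I}\ker H_n\Psi_n=N(X_0).$$

*Proof.* Put $\Lambda_n=H_n\Psi_n$. For a finite set $\mathcal J$, let $\Lambda_{\mathcal J}$ be the stack of the $\Lambda_n$ with $n\in\mathcal J$. Almost every nominal run satisfies the following countably many conditions:

- every $\Lambda_n$ is nonzero;
- every $\Lambda_{\mathcal J}$ has its maximal rank over nominal runs;
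- every tail satisfies the last claim of Lemma 2.

Fix such a run. The inclusion $\supset$ follows from (P1).

Vary $P_0$ in a symmetric direction $\Delta$. The matrices $H_j$ and $T_j$ do not change, and $\dot P_j=\Psi_j\Delta\Psi_j^\top$ by (P2). By (7),
$$\dot\Theta_{j-1}\Psi_{j-1}=-\dot P_jH_j^\top H_jT_{j-1}\Psi_{j-1}=-\Psi_j\Delta\Lambda_j^\top S_j\Lambda_j .$$
The product rule gives
$$\dot\Lambda_n=-\Lambda_n\Delta G_n,\qquad G_n=\sum_{j=1}^n\Lambda_j^\top S_j\Lambda_j.\tag{10}$$

Let $\Lambda_nb=0$ for all $n\in\mathcal I$. Suppose that $\Lambda_nb\ne0$ for infinitely many other $n$. The sequence $g_n=b^\top G_nb$ is nondecreasing and increases infinitely often. So there is a set $\mathcal J\subset\mathcal I$ of size $m+1$ on which the $g_n$ are distinct.

Consider any relation $\sum_{n\in\mathcal J}\gamma_n^\top\Lambda_n=0$ with $\gamma_n\in\mathbb R^q$. The matrix $\Lambda_{\mathcal J}$ has locally constant rank, so $b$ extends to a differentiable curve in its kernel. Differentiating along this curve and applying the relation gives
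$$\sum_{n\in\mathcal J}\gamma_n^\top\dot\Lambda_nb=0 .$$
Take $\Delta=ab^\top+ba^\top$, with $a\in\mathbb R^m$ arbitrary. By (10) and $\Lambda_nb=0$,
$$\sum_{n\in\mathcal J}g_n\gamma_n^\top\Lambda_na=0 .$$

Thus $(g_n\gamma_n)$ is again a relation, and so is $(\pi(g_n)\gamma_n)$ for every polynomial $\pi$. Lagrange interpolation now gives $\gamma_n^\top\Lambda_n=0$ for each $n\in\mathcal J$. The $m+1$ nonzero row spaces of these $\Lambda_n$ are therefore independent in $\mathbb R^m$, which is impossible.

Hence there is $j$ such that $\Lambda_nb=0$ for all $n\ge j$. By (P1) and Lemma 2 for that tail, $\Psi_jb\in N(X_j)$. By (P1) and (4), $\Psi_jN(X_0)\subset N(X_j)$, and both spaces have dimension $r$. So $b\in N(X_0)$. ∎

### 5) The main lemma

**Lemma 6.** Let $\ell:\mathcal Z\to\mathbb R^{1\times m}$ be analytic. Suppose that for all $s=(X,P)\in\mathcal Z_0$ and all $b\in B(s)$,
$$\ell(s)b=0\quad\text{or}\quad H(X)b=0.\tag{11}$$
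Then $\ell\equiv0$.

*Proof.* Suppose not. Take a suitable nominal run and discard its first $\kappa$ steps. By (P3) and Lemmas 4 and 5, we obtain a nominal run such that every $s_n$ is rich, every $\ell(s_n)$ is nonzero, $X_0$ is regular, and the conclusion of Lemma 5 holds.

*Step 1: choice of a vector.* Since $B(s_0)$ spans $\mathbb R^m$, none of the forms $\ell(s_n)\Psi_n$ vanishes identically on it. Every real algebraic set is a finite union of connected analytic submanifolds [16, Proposition 2.9.10]. On one such piece of $B(s_0)$, infinitely many of these forms are not identically zero. Each of them vanishes only on a null subset of the piece, or nowhere if the piece is a point.

So there are $b\in B(s_0)$ and an infinite set $\mathcal I$ such that, with $b_n=\Psi_nb$,
$$\ell(s_n)b_n\ne0\qquad\text{for all }n\in\mathcal I.\tag{12}$$
By Lemma 5, there is a finite set $\mathcal J\subset\mathcal I\cap(\kappa,\infty)$ such that $\Lambda_{\mathcal J}$ has rank $m-r$.

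*Step 2: nearby vectors of $B$ are not observed.* Fix $0\le j\le\kappa$. We claim that for all $(s',b')$ close enough to $(s_j,b_j)$, where $s'=(X',P')$,
$$b'\in B(s')\ \Longrightarrow\ H(X')b'=0.\tag{13}$$

Start a nominal run from $s'$ at time $j$, with the same inputs $u_j,u_{j+1},\dots$. Denote its states, observation Jacobians and closed-loop products by $s_n'$, $H_n'$ and $\Psi'_{n,j}$. By continuity:

- $s_n'\in\mathcal Z_0$ for $j\le n\le\max\mathcal J$;
- $\ell(s_n')\Psi'_{n,j}b'\ne0$ for $n\in\mathcal J$;
- the stack of the matrices $H_n'\Psi'_{n,j}$, $n\in\mathcal J$, has rank at least $m-r$.

If $b'\in B(s')$, Lemma 3 gives $\Psi'_{n,j}b'\in B(s_n')$. Then (11) puts $b'$ in the kernel of the stack. This kernel has dimension at most $r$. By (P1) it contains $N(X')$, whose dimension is at least $r$. The two spaces are therefore equal, and $b'\in N(X')\subset\ker H(X')$. This proves (13).

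*Step 3: small corrections.* Keep $s_0$, and perturb $d_0,\dots,d_{\kappa-1}$ slightly, now allowing $y_j\ne0$. Denote the quantities of the new run by tildes, and put $\tilde b_j=\tilde\Psi_jb$. For small perturbations, (13) applies to $(\tilde s_j,\tilde b_j)$ for every $j\le\kappa$.

If $\tilde b_j\in B(\tilde s_j)$, then $\tilde H_j\tilde b_j=0$ by (13). For $j<\kappa$, Lemma 3 then gives $\tilde b_{j+1}\in B(\tilde s_{j+1})$. By induction and (P1), $b$ lies in $\hat N_\kappa$ for every such perturbed run.

Since $s_0\in\mathcal Z_0$, the data for which $\hat O_\kappa$ has rank $\rho_\kappa$ are dense. Lemma 2 therefore gives $b\in V(s_0)$. By (P1) and (8), $b_n\in V(s_n)$ for all $n$.

*Step 4: contradiction.* Let $E\supset V(s_n)$ be the subspace provided by the richness of $s_n$. By (11), $\ell(s_n)$ vanishes on $E\setminus\ker H_n$, which is dense in $E$. So $\ell(s_n)$ vanishes on $V(s_n)$, and in particular at $b_n$. This contradicts (12). ∎

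### 6) Completion of the proof

*Freeing the correction.* Let $\mathcal W$ be the set of analytic maps $w:\mathcal M\times\mathbb R^m\to\mathbb R^{1\times m}$ such that
$$w\big(X,PH(X)^\top y\big)\,\Pi(s)=0\qquad\text{for all }s=(X,P)\in\mathcal Z_0,\ y\in\mathbb R^q.\tag{14}$$
We claim that every $w\in\mathcal W$ satisfies
$$w(X,v)\,\Pi(s)=0\qquad\text{for all }s=(X,P)\in\mathcal Z_0,\ v\in\mathbb R^m.\tag{15}$$

Differentiate (14) in $P$ along $bb^\top$, with $b\in B(s)$. The derivative of $\Pi$ vanishes, so
$$\big(y^\top H(X)b\big)\sum_{i=1}^mb_i\,\frac{\partial w}{\partial v_i}\big(X,PH(X)^\top y\big)\,\Pi(s)=0,$$
where the $b_i$ now denote the coordinates of $b$. If $H(X)b\ne0$, the sum vanishes for a dense set of $y$, hence for all $y$.

Fix $y$ and a vector $e\in\mathbb R^m$. The row $\ell(s)$ with entries
$$\ell_i(s)=\frac{\partial w}{\partial v_i}\big(X,PH(X)^\top y\big)\,\delta(s)\Pi(s)\,e$$
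is analytic on $\mathcal Z$ and satisfies (11). By Lemma 6, it vanishes. Hence $\partial w/\partial v_i\in\mathcal W$ for every $i$.

By iteration, all $v$-derivatives of $w$ lie in $\mathcal W$. Setting $y=0$ shows that $v\mapsto w(X,v)\Pi(s)$ has zero Taylor series at $0$. Analyticity gives (15).

*Identification of $V$.* Fix $(v_j,u_j)_{j<n}$, and let $w(X)$ be a row of $H_n\Phi_n$ on the resulting path from $X$. We show by induction on $n$ that $w(X)\Pi(X,P)=0$ on $\mathcal Z_0$. For $n=0$, this holds by the definition of $V$.

Each row for a path of length $n+1$ has the form
$$\tilde w(X,v)=w\big(f(X\boxplus v,u)\big)\,F(X\boxplus v,u)\,L(X,v),$$
where $w$ is a row for a path of length $n$. For almost every $(s,u,y)$, both $s$ and its successor lie in $\mathcal Z_0$. The induction hypothesis and (8) then give (14) for $\tilde w$. By continuity, (14) holds for all $s\in\mathcal Z_0$, $u$ and $y$. Now (15) completes the induction.

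Thus $V(X,P)\subset C(X)$ on $\mathcal Z_0$. The reverse inclusion holds because every run defines a path. Hence $\rho_\kappa=m-c$, and Lemma 2 gives
$$\rho_k\ge\min\{m-c,\ \rho+k\}.\tag{16}$$

*The almost sure statement.* For each $k\le\kappa$, choose a $\rho_k$-minor of $\hat O_k$ and data at which this minor is a nonzero function of $s_0$. Exclude the zeros of these $\kappa+1$ functions. The map $(X_0,P_0^-)\mapsto s_0$ is a diffeomorphism onto an open subset of $\mathcal Z$, so the excluded initial conditions form a closed null set.

For any other initial condition, the chosen minors are nonzero for almost all $(d_0,\dots,d_{\kappa-1})$. The change of variables from the $(\hat z_n,u_n)$ to the $(y_n,u_n)$ is a diffeomorphism, because $X_n$ depends only on earlier data. By Assumption 3, the minors are nonzero almost surely. Then $\operatorname{rank}\hat O_k=\rho_k$ for all $k$, and (16) gives (5).

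If $\rho=1$, we also have $\operatorname{rank}\hat O_k\le\min\{m-c,\ k+1\}$, so equality holds in (5). ∎

*Remark.* The observability matrix in [1] omits the correction at time $0$, which amounts to setting $y_0=0$. By (P3), the state $s_1$ then avoids the excluded set for almost every $(s_0,u_0)$. So, for almost every initialization, (5) holds almost surely in that convention with $\hat N_{k+1}$ in place of $\hat N_k$.

## Appendix C. Proof of Theorem 2

Since $C(X)\subset N(X)$, we have $c\le r$.

(a)⇒(b). At the stated time, Theorem 1 gives $\dim\hat N_k\le\max\{c,r-1\}$ almost surely, for almost every initial condition. So (a) forces $c=r$.

(b)⇒(d). At regular states, $C(X)=N(X)$. Almost every state is regular, so Theorem 1 gives (d).

(d)⇒(a) is immediate.

(b)⇒(c). This follows from Lemma 1, since $C=N$ at regular states.

(c)⇒(b). Fix a regular state $X_0$ and a length $k$. The maps $v\mapsto X\boxplus v$ and $f(\cdot,u)$ pull null sets back to null sets. For almost every $(v_n,u_n)_{n<k}$, all the points $X_n$ and $X_n\boxplus v_n$ of the path are therefore regular. By (c) and (4), $T_nN(X_n)\subset N(X_{n+1})$, so $O_kN(X_0)=0$. By continuity, this holds for every path. Hence $N(X_0)\subset C(X_0)$ and $c=r$.

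Finally, let $L\equiv I$. If (b) holds, then $N$ equals the constant core at all regular states. Conversely, if $N$ is the same at all regular states, then (c) holds. ∎

## Appendix D. Proof of Theorem 3

(i) Since every state is regular, $N$ is locally the kernel of an analytic matrix of constant rank. The orthogonal projector onto $N(X)$ is therefore analytic in $X$.

Let $M(t)$ be the projector onto $N(X\boxplus tv)$. Following [14, Ch. II, §4.2], solve
$$\dot U=KU,\qquad K=\dot MM-M\dot M,\qquad U(0)=I,$$
and put $L(X,v)=U(1)$. This linear equation has analytic coefficients, so $L$ is analytic, and $L(X,0)=I$. The matrix $K$ is skew-symmetric, so $U$ is orthogonal.

Differentiating $M^2=M$ gives $\dot MM+M\dot M=\dot M$ and $M\dot MM=0$. Hence $KM-MK=\dot M$, and $U^\top MU$ is constant in $t$. Therefore $L(X,v)N(X)=N(X\boxplus v)$.

(ii) The system is static, so $N(X)=\ker H(X)$ has dimension two everywhere. One analytic atlas is
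$$X\boxplus v=e^{X^\top v/|X|^2}\exp\!\big((X\times v)^\wedge/|X|^2\big)X,$$
where $a^\wedge$ is the matrix of $b\mapsto a\times b$. Its derivative at $v=0$ is the identity.

Now take any analytic atlas with $L\equiv I$, and suppose that its constant core contains a vector $b\ne0$. The vector field
$$X\mapsto\tfrac{d}{dt}\Big|_{t=0}X\boxplus tb$$
is continuous and nowhere zero. It is annihilated by $dh$, so it is tangent to the unit sphere. The two-dimensional sphere has no continuous nowhere-zero tangent field [17]. Hence $c=0$. ∎
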